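# A short convergence proof for a Riemannian regularized Gauss–Newton method for low-rank matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Yuan proved that their regularized Gauss–Newton method for matrix completion converges linearly or superlinearly, depending on the inner tolerances, if its iterates tend to a nondegenerate solution with zero residual. We give a short proof of this theorem under the same assumptions. The proof shows that the next gradient equals the residual of the inner conjugate gradient solve up to higher-order terms. It needs one Taylor formula and the minimizing property of conjugate gradients, and it uses no Riemannian Hessian, parallel transport or second-order retraction property. The same tools show that every accumulation point on the manifold is stationary. They also show that the gradients tend to zero for arbitrary inner tolerances in $(0,1)$, provided that a uniform quadratic upper bound holds along the search curves.

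**Keywords:** low-rank matrix completion; fixed-rank manifold; inexact Gauss–Newton method; local convergence

**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

Let the entries of $A\in\mathbb R^{m\times n}$ be known on an index set $\Omega$, and let $\mathcal P_\Omega$ set all entries outside $\Omega$ to zero. Fitting a matrix of rank $l$ to these data leads to the problem

$$
\min_X\ F(X):=\tfrac12\|\mathcal P_\Omega(X-A)\|^2\quad\text{s.t.}\quad X\in\mathcal M_l:=\{X\in\mathbb R^{m\times n}:\operatorname{rank}X=l\}. \tag{1}
$$

Following the manifold approach of Vandereycken [14], Zhu and Yuan [17] solve (1) by a regularized Gauss–Newton method with truncated conjugate gradient (CG) steps and an Armijo line search. We take their main theorem to be the local rate result [17, Theorem 4.8]. Its proof is the only one known to us. It uses a formula for the Riemannian Hessian, the second-order property of the projective retraction [2], an integral formula with parallel transport, three lemmas from [9], and a comparison of gradient and distance from [1].

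Several related methods have been analyzed. Gauss–Newton and Levenberg–Marquardt methods on general manifolds are treated in [6] and [4], and a transport-free proof for the exact Newton method is given in [13]. Closest to our argument are the analyses of low-rank Gauss–Newton methods in the ambient space by Luo et al. [10], Luo and Zhang [11], Wu et al. [16], and Cai, Lu and You [7]. The last of these includes a gradient-regularized method for matrix completion. A key fact in this line of work, already used by Wei et al. [15], is that the normal component of the error is of second order. The convergence results in [7, 10, 11, 16] concern exact inner solves and unit steps, so they do not cover the method of [17].

We combine the ambient viewpoint with a classical idea from inexact Newton methods [8], [12, Section 7.1], namely to compare the next gradient with the inner residual. This gives two contributions. First, Theorem 4.2 recovers all of [17, Theorem 4.8] from two elementary lemmas, and adds an explicit order of convergence when the tolerances decay like a power of the gradient norm. Second, Theorem 4.1 derives the companion global result [17, Theorem 4.3] from the same lemmas, without its extra restriction on the tolerances. There we take the quadratic upper bound in the form in which the proof in [17] uses it; see Remark 1. No result of [17] is used in our proofs.

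Section 2 contains the geometric lemma. Section 3 recalls the method and proves the lemma on CG. Section 4 proves the convergence theorems, and Section 5 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and linear maps carry the induced operator norm. The Riemannian distance $\operatorname{dist}(X,Y)$ is the infimum of the lengths of curves in $\mathcal M_l$ joining $X$ to $Y$. The symbol $O(a)$ denotes a quantity whose norm is at most a constant times $a$, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

## 2. Preliminaries

### 2.1. Gradient, Gauss–Newton operator and retraction

For $X\in\mathcal M_l$, let $\mathcal P_X$ be the orthogonal projector onto the tangent space $T_X\mathcal M_l$. The Riemannian gradient and the Gauss–Newton operator are

$$
\operatorname{grad}F(X)=\mathcal P_X\mathcal P_\Omega(X-A),\qquad \mathcal H_X[\eta]:=\mathcal P_X\mathcal P_\Omega\eta\quad(\eta\in T_X\mathcal M_l). \tag{2}
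$$

Since both projectors are orthogonal, $\mathcal H_X$ is self-adjoint on $T_X\mathcal M_l$ and

$$
\langle\mathcal H_X[\eta],\eta\rangle=\|\mathcal P_\Omega\eta\|^2\le\|\eta\|^2. \tag{3}
$$

The function $F$ is quadratic on $\mathbb R^{m\times n}$:

$$
F(X+Z)=F(X)+\langle\mathcal P_\Omega(X-A),Z\rangle+\tfrac12\|\mathcal P_\Omega Z\|^2. \tag{4}
$$

For tangent $Z$, the linear term equals $\langle\operatorname{grad}F(X),Z\rangle$.

The projective retraction $R_X(\eta)$ is a truncated singular value decomposition of $X+\eta$, that is, a matrix of rank at most $l$ nearest to $X+\eta$.

### 2.2. Local geometry of the fixed-rank manifold

All the geometry we need consists of four standard estimates. We derive them together from the Schur complement parametrization, which also underlies the orthographic retraction [2, 3].

**Lemma 2.1.** *Every $\bar X\in\mathcal M_l$ has a neighborhood in $\mathcal M_l$ such that, uniformly for $X,Y$ in this neighborhood and $\eta\in T_X\mathcal M_l$,*

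$$
\mathcal P_Y-\mathcal P_X=O(\|Y-X\|), \tag{5}
$$

$$
\operatorname{dist}(X,Y)\asymp\|Y-X\|, \tag{6}
$$

$$
Y-X=\mathcal P_X(Y-X)+O(\|Y-X\|^2), \tag{7}
$$

$$
R_X(\eta)=X+\eta+O(\|\eta\|^2). \tag{8}
$$

*Proof.* In singular vector bases of $\bar X$, its leading $l\times l$ block is invertible. A nearby matrix has rank $l$ exactly when its Schur complement vanishes. Hence $\mathcal M_l$ is parametrized near $\bar X$ by the smooth map

$$
\varphi(z)=\begin{bmatrix}Z_{11}&Z_{12}\\ Z_{21}&Z_{21}Z_{11}^{-1}Z_{12}\end{bmatrix},\qquad z=(Z_{11},Z_{12},Z_{21}),
$$

on a closed ball of small radius $2\epsilon$ about the coordinates of $\bar X$. Let $X=\varphi(x)$ and $Y=\varphi(y)$, with $x,y$ in the concentric ball of radius $\epsilon$. Then $T_X\mathcal M_l$ is the range of $J:=\mathrm D\varphi(x)$. Since three blocks of $\varphi(z)$ reproduce $z$, we have $\|y-x\|\le\|Y-X\|$ and $\|h\|\le\|Jh\|$ for all $h$.

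The projector $\mathcal P_X=J(J^*J)^{-1}J^*$ is smooth in $x$, which gives (5). The image of the segment $[x,y]$ has length $O(\|y-x\|)$, and no curve is shorter than its chord, which gives (6). Taylor's formula

$$
\varphi(x+h)=X+Jh+O(\|h\|^2)
$$

with $h=y-x$ gives (7). If $\|\eta\|\le\epsilon$, the same formula with $Jh=\eta$ gives a point of $\mathcal M_l$ within $O(\|\eta\|^2)$ of $X+\eta$. If $\|\eta\|>\epsilon$, then $X$ itself is such a point. Since $R_X(\eta)$ is at least as close to $X+\eta$, (8) follows. □

## 3. The method

### 3.1. The regularized Gauss–Newton iteration

We write $\mathcal P_k:=\mathcal P_{X_k}$, $\mathcal H_k:=\mathcal H_{X_k}$ and $g_k:=\operatorname{grad}F(X_k)$.

**Algorithm 1** (Zhu and Yuan [17]). Choose $X_0\in\mathcal M_l$, $\mu>0$, $\tau\in(0,2)$, $\sigma\in(0,\frac12)$, $\underline t,\rho\in(0,1)$ and tolerances $\theta_k\in(0,1)$. For $k=0,1,\dots$:

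1. Put $\delta_k=\mu\|g_k\|^\tau$.
2. Run CG from zero on $(\mathcal H_k+\delta_k\mathcal I)[\xi]=-g_k$ in $T_{X_k}\mathcal M_l$ until the iterate $\xi_k$ satisfies
$$
\|r_k\|\le\theta_k\|g_k\|,\qquad r_k:=g_k+\mathcal H_k[\xi_k]+\delta_k\xi_k. \tag{9}
$$
3. Put $d_k:=-\langle g_k,\xi_k\rangle$ and $t_k^*:=d_k/\|\mathcal P_\Omega\xi_k\|^2$. By (4), $t_k^*$ minimizes $t\mapsto F(X_k+t\xi_k)$.
4. Starting from $t=\max\{\underline t,t_k^*\}$, multiply $t$ by $\rho$ until
$$
F(R_{X_k}(t\xi_k))\le F(X_k)-\sigma t\,d_k. \tag{10}
$$
Call the accepted value $t_k$, and put $X_{k+1}=R_{X_k}(t_k\xi_k)$.

As in [17], we consider an infinite sequence $\{X_k\}\subset\mathcal M_l$ generated by the algorithm. In particular, $g_k\ne0$ for all $k$, since the method stops at a stationary point.

### 3.2. Properties of the subproblem solution

We use one textbook fact [12, Theorems 5.2 and 5.3]. If $\mathcal B$ is self-adjoint and positive definite, the $j$th CG iterate for $\mathcal B\xi=-g$, started from zero, minimizes $\langle g,\xi\rangle+\frac12\langle\mathcal B\xi,\xi\rangle$ over $\operatorname{span}\{g,\mathcal Bg,\dots,\mathcal B^{j-1}g\}$. The inequality in the next lemma is the usual comparison with a gradient step; see, e.g., [4, 5].

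**Lemma 3.1.** *For every $k$, we have $\mathcal P_\Omega\xi_k\neq0$ and*

$$
d_k=\|\mathcal P_\Omega\xi_k\|^2+\delta_k\|\xi_k\|^2\ \ge\ \frac{\|g_k\|^2}{1+\delta_k}. \tag{11}
$$

*The line search starts from*

$$
t_k^*=1+\frac{\delta_k\|\xi_k\|^2}{\|\mathcal P_\Omega\xi_k\|^2}>1. \tag{12}
$$

*Proof.* Since $\theta_k<1$, CG takes at least one step. By (3), $\xi_k$ therefore minimizes

$$
q(\xi):=\langle g_k,\xi\rangle+\tfrac12\|\mathcal P_\Omega\xi\|^2+\tfrac12\delta_k\|\xi\|^2
$$

over a subspace containing $g_k$. The derivative of $s\mapsto q(s\xi_k)$ vanishes at $s=1$, which is the equality in (11). The inequality follows from

$$
-\tfrac12d_k=q(\xi_k)\le q\Big(-\frac{g_k}{1+\delta_k}\Big)\le-\frac{\|g_k\|^2}{2(1+\delta_k)}.
$$

Finally, $0<d_k=-\langle X_k-A,\mathcal P_\Omega\xi_k\rangle$, so $\mathcal P_\Omega\xi_k\ne0$. Dividing the equality in (11) by $\|\mathcal P_\Omega\xi_k\|^2$ gives (12), and hence $t_k^*>\underline t$. □

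## 4. Convergence

The two subsections below are independent of each other. The main theorem is in Section 4.2.

### 4.1. Global convergence

**Assumption 1.** There is $L>0$ such that, for every $k$,

$$
F(R_{X_k}(t\xi_k))\le F(X_k)+t\langle g_k,\xi_k\rangle+\tfrac L2t^2\|\xi_k\|^2\qquad(0<t\le1). \tag{13}
$$

Near any fixed point of $\mathcal M_l$, inequality (13) holds automatically with a common $L$. To see this, apply (4) with $X=X_k$ and $Z=R_{X_k}(t\xi_k)-X_k$. By (8), $Z=t\xi_k+O(t^2\|\xi_k\|^2)$, and by the nearest-point property, $\|Z\|\le2t\|\xi_k\|$. In particular, every line search terminates.

**Theorem 4.1.** *Let $\{X_k\}\subset\mathcal M_l$ be generated by Algorithm 1. Then every accumulation point in $\mathcal M_l$ is stationary. If Assumption 1 holds, then $\|g_k\|\to0$.*

*Proof.* Let $K$ be an infinite set of indices on which (13) holds with a common $L$, and let $k\in K$. By (11), $\|\xi_k\|^2\le d_k/\delta_k$. Since $\sigma<\frac12$, (13) then implies (10) whenever $0<t\le\min\{1,\delta_k/L\}$. The search starts above $1$, so $t_k\ge\rho\min\{1,\delta_k/L\}$. Now (10) and (11) give

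$$
F(X_k)-F(X_{k+1})\ge\sigma\rho\min\Big\{1,\frac{\mu\|g_k\|^\tau}{L}\Big\}\frac{\|g_k\|^2}{1+\mu\|g_k\|^\tau}.
$$

The left side tends to zero because $F(X_k)$ is decreasing and nonnegative. The right side is a positive increasing function of $\|g_k\|>0$ because $\tau<2$. Hence $g_k\to0$ along $K$.

Under Assumption 1, take $K=\mathbb N$. For an accumulation point in $\mathcal M_l$, let $K$ index a tail of a subsequence converging to it, and use the continuity of $\operatorname{grad}F$. □

**Remark 1.** In [17], Assumption 1 is printed for $t=1$ only, but the proof of Lemma 4.2 there applies it to shortened steps $t\xi_k$. We have therefore stated it for such steps. We do not claim that the case $t=1$ alone implies $g_k\to0$.

The global theorem in [17] also requires $\theta_k\le(1-\omega)\sqrt{\delta_k/(1+\delta_k)}$ for some $\omega\in(0,1)$, which forces $\theta_k\to0$. Theorem 4.1 has no such condition. It thus allows the constant tolerance $\theta_k=0.1$ used in the experiments of [17].

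### 4.2. Local convergence

The following assumption is the one made in [17].

**Assumption 2.** The iterates converge to a point $X^*\in\mathcal M_l$ at which $\mathcal P_\Omega(X^*-A)=0$ and $\mathcal H_{X^*}$ is positive definite on $T_{X^*}\mathcal M_l$.

**Theorem 4.2.** *Let $\{X_k\}\subset\mathcal M_l$ be generated by Algorithm 1, suppose that Assumption 2 holds, and put $\nu:=\min\{1,\tau\}$. Then, for all sufficiently large $k$, we have $t_k=t_k^*$ and*

$$
g_{k+1}=r_k+O(\|g_k\|^{1+\nu}),\qquad \operatorname{dist}(X_k,X^*)\asymp\|g_k\|. \tag{14}
$$

*Consequently, the following statements hold.*

*(i) If $\theta_k\to0$, then*

$$
\|g_{k+1}\|=o(\|g_k\|),\qquad \operatorname{dist}(X_{k+1},X^*)=o(\operatorname{dist}(X_k,X^*)).
$$

*(ii) If $\theta_k\le\bar\theta<1$ for all $k$, then for every $\tilde\theta\in(\bar\theta,1)$ there is $C>0$ such that, for all sufficiently large $k$,*

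$$
\|g_{k+1}\|\le\tilde\theta\|g_k\|,\qquad \operatorname{dist}(X_k,X^*)\le C\tilde\theta^{\,k}\operatorname{dist}(X_0,X^*).
$$

*(iii) If $\theta_k=O(\|g_k\|^p)$ for some $p>0$, then $\|g_k\|$ and $\operatorname{dist}(X_k,X^*)$ tend to zero with Q-order at least $1+\min\{1,\tau,p\}$.*

Parts (i) and (ii) are the assertions of [17, Theorem 4.8].

*Proof.* Put $e_k:=X_k-X^*$, and let $k$ be large throughout. Since $\mathcal P_\Omega A=\mathcal P_\Omega X^*$, we have

$$
\nabla F(X)=\mathcal P_\Omega(X-X^*),\qquad g_k=\mathcal P_k\mathcal P_\Omega e_k. \tag{15}
$$

In particular, $\|g_k\|\le\|e_k\|\to0$ and $\delta_k\to0$.

*Step 1: The gradient controls the error and the step.* There is $\lambda>0$ such that

$$
\langle\mathcal H_k[\eta],\eta\rangle=\|\mathcal P_\Omega\eta\|^2\ge\lambda\|\eta\|^2\qquad(\eta\in T_{X_k}\mathcal M_l). \tag{16}
$$

Otherwise, along a subsequence, there would be unit vectors $\eta_k=\mathcal P_k\eta_k$ with $\mathcal P_\Omega\eta_k\to0$. By (5), they would accumulate at a unit vector of $T_{X^*}\mathcal M_l$ annihilated by $\mathcal P_\Omega$, contrary to Assumption 2.

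By (7), $e_k=\mathcal P_ke_k+O(\|e_k\|^2)$, so $g_k=\mathcal H_k[\mathcal P_ke_k]+O(\|e_k\|^2)$. Hence (16) gives

$$
\|e_k\|\ge\|g_k\|\ge\lambda\|e_k\|-O(\|e_k\|^2).
$$

Moreover, (11) and (16) give $\lambda\|\xi_k\|^2\le d_k\le\|g_k\|\|\xi_k\|$, while (12) and (16) give $1<t_k^*\le1+\delta_k/\lambda$. Thus

$$
\|e_k\|\asymp\|g_k\|,\qquad \xi_k=O(\|g_k\|),\qquad t_k^*=1+O(\|g_k\|^\tau). \tag{17}
$$

Together with (6), this proves the second relation in (14).

*Step 2: The first trial step is accepted.* By (8) and (17),

$$
R_{X_k}(t_k^*\xi_k)=X_k+t_k^*\xi_k+O(\|g_k\|^2). \tag{18}
$$

The segment from $X_k+t_k^*\xi_k$ to $R_{X_k}(t_k^*\xi_k)$ lies within $O(\|g_k\|)$ of $X^*$, so $\nabla F=O(\|g_k\|)$ on it by (15). Using (4) and the definition of $t_k^*$, we obtain

$$
F(R_{X_k}(t_k^*\xi_k))=F(X_k+t_k^*\xi_k)+O(\|g_k\|^3)=F(X_k)-\tfrac12t_k^*d_k+O(\|g_k\|^3).
$$

Lemma 3.1 gives $t_k^*d_k\ge\frac12\|g_k\|^2$. The remainder is therefore eventually smaller than $(\frac12-\sigma)t_k^*d_k$. Thus (10) holds at $t_k^*$, and $t_k=t_k^*$.

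*Step 3: The next gradient is the CG residual to leading order.* By Step 2, (17) and (18),

$$
e_{k+1}=e_k+\xi_k+O(\|g_k\|^{1+\nu}).
$$

In particular, $e_{k+1}$ and $X_{k+1}-X_k$ are $O(\|g_k\|)$. By (5), replacing $\mathcal P_{k+1}$ with $\mathcal P_k$ in $g_{k+1}=\mathcal P_{k+1}\mathcal P_\Omega e_{k+1}$ causes an error $O(\|g_k\|^2)$. Therefore

$$
g_{k+1}=\mathcal P_k\mathcal P_\Omega(e_k+\xi_k)+O(\|g_k\|^{1+\nu})=r_k-\delta_k\xi_k+O(\|g_k\|^{1+\nu}),
$$

where the second equality uses (9) and (15). Since $\delta_k\xi_k=O(\|g_k\|^{1+\tau})$, this proves the first relation in (14).

It now follows from (9) that

$$
\|g_{k+1}\|\le\big(\theta_k+O(\|g_k\|^\nu)\big)\|g_k\|.
$$

This gives the gradient statements in (i)–(iii), and the second relation in (14) gives the distance statements. In (ii), we use $\|g_k\|=O(\tilde\theta^{\,k})$ and $\operatorname{dist}(X_0,X^*)>0$. The latter holds because $g_0\ne0=\operatorname{grad}F(X^*)$. □

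**Remark 2.** The retraction enters this proof only through (8) for small $\eta$. Every smooth retraction satisfies that estimate by Taylor's formula. Theorem 4.2 therefore holds for any smooth retraction on $\mathcal M_l$, whether or not it is of second order.

## 5. Conclusions

We have reproved the local convergence theorem of Zhu and Yuan under its original assumptions, using Taylor's formula for a graph and the minimizing property of CG. Near a nondegenerate solution with zero residual, the curvature of $\mathcal M_l$ changes the objective at the trial point by $O(\|g_k\|^3)$ and the next gradient by $O(\|g_k\|^2)$. These errors are too small to affect the Armijo test or the linear and superlinear rates, so the Riemannian Hessian never has to be identified. Under the same assumptions, the argument also yields quadratic convergence when $\tau\ge1$ and $\theta_k=O(\|g_k\|)$.
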